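# The Exact Price of Constant-Overhead Scheduling in Growth-Bounded Underlay Networks with Independent Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much of the stability region of an underlay network with spatial reuse can be retained when the number of contention mini-slots may not grow with the size or density of the network. Interference is described by a known conflict graph whose adjacent links sense each other's signals. Fading is independent across links and slots, with arbitrary known laws and bounded rates. First, for every hereditary growth-bounded class of conflict graphs, the supremum of the fractions that can be guaranteed is shown to be the reciprocal of a fractional dichromatic number associated with the class. Every larger fraction needs polynomially many mini-slots on some networks of the class. Second, a joint flow control and scheduling algorithm is constructed that attains every smaller fraction under average and per-link instantaneous interference constraints. Finally, the formula is evaluated. It equals $1$ exactly when the class excludes certain ring networks. For unit disk graphs it equals $1/2$, and any larger fraction needs $\Omega(\sqrt N)$ mini-slots on some networks of $N$ links. Rates are measured per data phase, and the constant number of mini-slots in the construction is very large.

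**Index Terms.** Distributed scheduling, fading, stability region, contention resolution, unit disk graphs.

## I. Introduction

### A. Background and Motivation

Edge devices that reuse the band of a core access point (AP) gain throughput in two ways. Distant links can transmit together, and nearby links can yield to the one whose channel is currently good. Centralized max-weight scheduling collects both gains [2], [3], but it reads every channel in every slot. A distributed scheduler has only a short contention phase in which to act on this information.

Sarikaya, Inaltekin, Alpcan and Evans [1] measure the resulting loss by a contraction coefficient. This is a number $\alpha$ such that a scheduler with $M$ mini-slots supports $\alpha\Lambda$, where $\Lambda$ is the centralized stability region. They treat $N$ mutually interfering links with identically distributed weights and $M\ge N$. Their guarantee is about $\beta/e$ for large networks, where $\beta$ is a ratio of expected weights that is not evaluated. They leave networks with simultaneous transmissions for future work.

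A contention phase that grows with the number of devices will eventually fill the slot. We therefore ask for the best coefficient that *any* scheduler can guarantee with spatial reuse when $M$ is independent of the network. For static channels the answer is $1$, because a schedule can be improved over many slots [4]. When the channels are redrawn in every slot, past schedules reveal nothing about the current channels.

### B. Contributions

We answer this question for every hereditary growth-bounded class of conflict graphs. Such classes are a standard model of wireless networks in physical space, and they place no limit on the density of links. We assume that fading is independent across links and slots, that the graph and the fading laws are known, and that conflicting links can sense each other, also while signalling.

The first contribution is an exact formula for the worst-case coefficient (Theorem 1). Each digraph $D$ generates a family of conflict graphs, which we call staircases. The coefficient is the infimum of $1/\vec\chi_f(D)$ over the digraphs whose staircases all lie in the class, where $\vec\chi_f$ is the fractional dichromatic number. Below this value a constant number of mini-slots suffices. Above it, a power of $N$ is necessary, even if the links know the whole past and send control packets of unlimited length (Theorem 2).

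The second contribution is the matching algorithm. Its main ingredient is a local rule that selects a bounded expected number of contenders in each region of the network and retains the optimal fraction of the maximum weight (Lemma 2 and Theorem 3). Combined with flow control, it gives the same fraction of the optimal utility under the interference constraints of [1] (Theorem 4).

The third contribution is the evaluation of the formula. Ring networks are the only obstruction to a coefficient of $1$ (Theorem 5). For unit disk graphs the coefficient is exactly $1/2$ (Theorem 6). Thus, with a common interference range, constant overhead costs an arbitrarily small part of the stability region on a line, and half of it in the plane in the worst case.

## II. Related Work

For static channels, queue-based CSMA is throughput optimal on every conflict graph with a constant number of mini-slots [4]. Under primary interference, the authors of [5] approach the full region with constant overhead by repeatedly improving the previous schedule. The constant-time policies of [6] and the partitioning policies of [7] have running times independent of the network size when the maximum degree is bounded. Here the degree is unbounded.

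For fading channels in one collision domain, splitting and timer schemes select the best of many statistically identical users with bounded overhead [8], [9]. Queue-aware CSMA for one collision domain is studied in [10], [11]. For general conflict graphs with fading, the paper [12] gives a distributed greedy approximation to max-weight scheduling. We are not aware of an earlier result that determines the best coefficient over all constant-overhead schedulers for dense fading networks with spatial reuse.

The paper [13] shows that knowledge of a base graph and of the input law permits constant-round approximations for matching, vertex cover and dominating set. The authors of [14] sparsify stochastic packing problems by sampling from the marginals of the optimum, and ask which problems admit good sparsifiers. Our selection rule is an oversampled version of theirs. Its analysis also uses the separation into crucial and non-crucial elements from stochastic matching [15]. For unit disk graphs, keeping the heaviest point of every small cell is known to retain one quarter of the maximum weight [16].

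Staircases are the strongly repeating graphs of Aharoni, Briggs, Kim and Kim [17]. They introduced them to study rainbow independent sets, related those sets to acyclic sets of digraphs, and noted the ring example. Lemma 3 below is a weighted form of their argument. The clustering in Lemma 1 adapts the ball growing method of [18], and the network used for the planar converse encodes set disjointness under a product law [19]. What is new here is the equality between the scheduling coefficient and the combinatorial parameter, and the value of that parameter in the plane.

## III. System Model, Scheduling Policy and Network Stability

### A. System Model

The $N$ links are the vertices of a conflict graph $G$. In slot $t$, link $i$ observes its state $(R_i(t),g_i(t))$. Here $R_i(t)\in[0,R_{\max}]$ is its rate and $g_i(t)\ge0$ is the interference power that it would cause at the AP. The states are independent over $i$ and $t$. Their law may depend on $i$ but not on $t$, and the two coordinates may be dependent.

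Let $\mathcal I_i(t)\in\{0,1\}$ indicate that link $i$ is scheduled. The scheduled links must form an independent set of $G$. As in [1], the AP is protected by the constraints

$$\mathcal I_i(t)=0\ \text{ if } g_i(t)>\nu,\qquad \limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_i \mathsf E[g_i(t)\mathcal I_i(t)]\le\gamma, \tag{1}$$

where $\nu,\gamma\in(0,\infty)$. A *network* consists of $G$, the laws of the states, and the numbers $R_{\max},\nu,\gamma$. In [1], $G$ is complete.

**Definition 1.** A class $\mathcal G$ of graphs is *hereditary* if it is closed under isomorphism and under taking induced subgraphs. It is *growth-bounded* if there is a polynomial $f$ such that every ball of $r$ hops in every graph of $\mathcal G$ has independence number at most $f(r)$.

A unit disk graph joins points of the plane whose distance is at most $1$. These graphs form a hereditary class, and an area argument shows that it is growth-bounded with $f(r)=(2r+1)^2$.

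### B. Scheduling Policy

**Definition 2.** An *$M$-mini-slot scheduler* begins each slot with $M$ mini-slots. In each of them, every link either signals or stays silent, and learns whether at least one neighbor signalled. Each link then decides whether to transmit, and the transmitting links must form an independent set. A link's actions may depend on the description of the network, its own current state, what it has heard, and any side information that is independent of the current states.

A signalling link also senses its neighbors, which is the collision detection used in [1]. Side information may include random coins and the entire past of the network. The converse allows all of this. Our algorithm uses only private coins, each link's own past observations, and one number broadcast periodically by the AP, as in [1].

Rates are counted per data phase. If a mini-slot occupies a fraction $\tau$ of a slot, the distributed rates carry the further factor $1-M\tau$.

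### C. Network Stability

**Definition 3.** The *stability region* $\Lambda$ consists of the vectors $\boldsymbol x\ge0$ for which some randomized function of all current states chooses an independent set, never schedules a link with $g_i>\nu$, and satisfies

$$\mathsf E[R_i\mathcal I_i]\ge x_i\ \text{ for all } i,\qquad \sum_i\mathsf E[g_i\mathcal I_i]\le\gamma .$$

The region $\Lambda_M$ consists of the vectors $\boldsymbol x\ge0$ for which some $M$-mini-slot scheduler satisfies (1) and $\liminf_T \frac1T\sum_{t<T}\mathsf E[R_i(t)\mathcal I_i(t)]\ge x_i$ for all $i$.

**Definition 4.** The *contraction coefficient* $\alpha^*(\mathcal G)$ is the supremum of the $\alpha\in[0,1]$ for which there is an $M$ such that $\alpha\Lambda\subseteq\Lambda_M$ for every network with $G\in\mathcal G$.

## IV. Stability Region under Constant Overhead

In this section, we describe the graphs that limit distributed scheduling and state the main result. Write $[k]=\{1,\dots,k\}$ and $c(J)=\sum_{u\in J}c_u$. Digraphs have no loops, and two opposite arcs count as a directed cycle.

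**Definition 5.** Let $D$ be a digraph on $[k]$. The *staircase* $D[L]$ is the graph on $[k]\times[L]$ defined as follows. Vertices with the same second coordinate are non-adjacent. For $\ell>m$,

$$(u,\ell)\sim(v,m)\iff u=v\ \text{ or }\ u\to v\text{ is an arc of }D. \tag{2}$$

We call $u$ the *row* and $\ell$ the *column* of $(u,\ell)$. The digraph $D$ is *persistent* in $\mathcal G$ if $D[L]\in\mathcal G$ for every $L$.

Each row is a clique and each column is a feasible schedule. An arc $u\to v$ requires that the column used in row $u$ be no later than the column used in row $v$. Hence the rows of a directed cycle can be served together only if they all use the same column.

Call $J\subseteq[k]$ *acyclic* if it contains no directed cycle of $D$, and put

$$\rho(D)=\min_{c\ge0,\ c([k])=1}\ \max_{J\text{ acyclic}}c(J),\qquad \rho(\mathcal G)=\inf_{D\text{ persistent in }\mathcal G}\rho(D). \tag{3}$$

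If no digraph is persistent, put $\rho(\mathcal G)=1$. By linear programming duality, $1/\rho(D)$ is the fractional dichromatic number $\vec\chi_f(D)$, the least total weight of a fractional cover of $D$ by acyclic sets [20].

**Theorem 1.** For every hereditary growth-bounded class $\mathcal G$,

$$\alpha^*(\mathcal G)=\rho(\mathcal G).$$

Moreover, for each $\alpha\in(\rho(\mathcal G),1]$ there are an integer $k$ and networks in the class with $N\to\infty$ on which $\alpha\Lambda\subseteq\Lambda_M$ requires $M=\Omega(N^{1/k})$.

*Proof:* Theorem 4 gives $\alpha^*(\mathcal G)\ge\rho(\mathcal G)$. If $\rho(\mathcal G)<\alpha\le1$, choose a persistent $D$ with $\rho(D)<\alpha$ and apply Theorem 2 with $N=kL\to\infty$. ∎

**Theorem 2.** Let $D$ be a digraph on $[k]$, let $\alpha=\rho(D)+2\epsilon\le1$ with $\epsilon>0$, and let $L\ge2^k\ln(1/\epsilon)$. There is a network on $D[L]$, with identically distributed ON/OFF channels and $g_i=0$, for which $\alpha\Lambda\subseteq\Lambda_M$ implies

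$$M+1\ \ge\ \frac{\epsilon}{8k^2}\left(\frac{L}{\ln(1/\epsilon)}\right)^{1/k}.$$

This remains true if signals are packets of arbitrary length, a link decodes the packet whenever exactly one neighbor sends, and it detects a collision whenever several do.

*Proof:* The proof is given in Appendix A. ∎

In this network a central scheduler can usually find a column in which all channels are ON. A distributed scheduler with few mini-slots rarely finds even two ON links in one column, so it is confined to acyclic sets of rows. The next section shows that there is no other source of loss.

## V. Channel-Aware Distributed Scheduling and Dynamic Control

Throughout this section, $\mathcal G$ is hereditary and growth-bounded, and $\rho=\rho(\mathcal G)$. For nonnegative weights $W=(W_i)$, let $\mathrm{OPT}_S(W)$ be the maximum weight of an independent set contained in $S$. The subscript is omitted when $S$ is the whole vertex set.

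### A. Clusters and Candidates

We first reduce the problem to graphs of bounded independence number.

**Lemma 1.** For each $\epsilon>0$ there is an integer $K=K(\mathcal G,\epsilon)$ with the following property. Let $G\in\mathcal G$ carry nonnegative random weights of finite mean. Then there are disjoint, mutually non-adjacent vertex sets $S_1,S_2,\dots$, determined by $G$ and the law of $W$, each of independence number at most $K$, such that

$$\sum_j\mathsf E[\mathrm{OPT}_{S_j}(W)]\ge\frac{\mathsf E[\mathrm{OPT}(W)]}{1+\epsilon}.$$

*Proof:* The proof is given in Appendix B. ∎

We call the sets $S_j$ *clusters*. A cluster may contain arbitrarily many links. The next lemma, which is the main technical step, allows all but a bounded expected number of them to withdraw without communication.

**Lemma 2.** For all integers $K,q\ge1$ and $\eta\in(0,1)$ there is a number $B=B(\mathcal G,K,q,\eta)$ with the following property. Let $G\in\mathcal G$ have independence number at most $K$, and let its links have independent random levels $Y_i\in\{0,\dots,q\}$. Then there are probabilities $s_i(y)$, with $s_i(0)=0$, such that if each link independently becomes a *candidate* with probability $s_i(Y_i)$, the set $X$ of candidates satisfies

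$$\mathsf E|X|\le B,\qquad \Pr\big(\mathrm{OPT}_X(Y)\ge\rho\,\mathrm{OPT}(Y)\big)\ge1-\eta .$$

*Proof:* The proof is given in Appendix B. ∎

### B. Contention Resolution Phase

Let the weights be independent and fix $\epsilon\in(0,1/2]$. Take $K$ and the clusters from Lemma 1, and put

$$q=\lfloor K/\epsilon^2\rfloor,\qquad \eta=\epsilon^2/K,\qquad n_0=\lceil B(\mathcal G,K,q,\eta)^2/\eta\rceil .$$

Links outside the clusters remain silent, and so do clusters whose expected optimum is zero. In every other cluster $S$, scale the weights so that $\mathsf E[\mathrm{OPT}_S(W)]=1$. Call link $i$ a *giant* if $W_i>1/\epsilon$. Its level is $Y_i=0$ if it is a giant and $Y_i=\lfloor KW_i/\epsilon\rfloor$ otherwise. The clusters cannot hear one another, and they run the following algorithm in parallel.

**Algorithm 1: Contention resolution in a cluster**

1. In the first mini-slot, the giants signal. Any other link that hears a signal withdraws.
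2. The remaining links become candidates according to Lemma 2. Each candidate draws a uniform label from $[n_0]$ and signals in the corresponding one of the next $n_0$ mini-slots. It thereby learns the labels of the adjacent candidates.
3. Each candidate keeps a binary table with $n_0+q$ positions per label. Under its own label it marks its level and its neighbors' labels. In each of $2K$ rounds of $n_0(n_0+q)$ mini-slots, it signals at the marked positions and marks the positions at which it hears a signal.
4. Each candidate computes an independent set of maximum total level in the graph described by its table, using a fixed tie-breaking rule. It is a *tentative winner* if its label is in that set. Giants are also tentative winners.
5. In the last mini-slot, the tentative winners signal. Those that hear nothing transmit.

The algorithm uses $M=2+n_0+2Kn_0(n_0+q)$ mini-slots. If two labels coincide, a table may be inconsistent and Step 4 may be decided arbitrarily. Step 5 makes the schedule feasible in all cases.

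**Theorem 3.** Let $G\in\mathcal G$ carry independent nonnegative weights of finite mean. Algorithm 1 uses a number of mini-slots that depends only on $\mathcal G$ and $\epsilon$, schedules only links of positive weight, and satisfies

$$\mathsf E\Big[\sum_i W_i\mathcal I_i\Big]\ge(\rho-7\epsilon)\,\mathsf E[\mathrm{OPT}(W)].$$

*Proof:* The proof is given in Appendix C. ∎

### C. Dynamic Control

We use the queues and the flow controller of [1], [3]. Link $i$ admits $A_i(t)$ bits in slot $t$ from an infinite backlog. Its utility $U_i$ is concave, nondecreasing and continuously differentiable on $[0,\infty)$, with $U_i(0)=0$. Let $U^*=\sup_{\boldsymbol x\in\Lambda}\sum_iU_i(x_i)$. The data queues and the AP's virtual queue start at zero and obey

$$Q_i(t+1)=[Q_i(t)-R_i(t)\mathcal I_i(t)]^++A_i(t),\qquad Z(t+1)=\Big[Z(t)-\gamma+\sum_ig_i(t)\mathcal I_i(t)\Big]^+. \tag{4}$$

**Control Algorithm.** Time is divided into frames of $T_0$ slots.

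1. **Flow control:** Link $i$ chooses $A_i(t)\in[0,R_{\max}]$ to maximize $VU_i(a)-Q_i(t)a$, where $V>0$ is a parameter.
2. **Backlog exchange:** During each frame, one extra mini-slot per slot is used to spread the integer parts of the backlogs at the start of that frame through each connected component of $G$. These values $\hat Q_i$ are used in the next frame, and zeros are used in the first. At the start of each frame, the AP broadcasts its current backlog $\hat Z$.
3. **Scheduling:** Each component of $G$ forms its clusters and runs Algorithm 1 with the weights

$$W_i(t)=[\hat Q_iR_i(t)-\hat Zg_i(t)]^+\,\mathbf 1\{g_i(t)\le\nu\}.$$

The exchange fits into a frame when $T_0$ is large. It suffices to send the change of each $\lfloor Q_i\rfloor$ over one frame, which takes $O(\log T_0)$ bits. Flooding a table of $N$ such numbers for $N$ rounds, as in Step 3 of Algorithm 1, takes $O(N^2\log T_0)$ mini-slots. Thus $T_0$ depends on the network, while the number of mini-slots per slot does not.

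**Theorem 4.** Let $0\le\alpha<\rho$ and take $\epsilon=(\rho-\alpha)/7$. On every network with $G\in\mathcal G$, the control algorithm uses $M=M(\mathcal G,\alpha)$ mini-slots per slot, satisfies (1), keeps $Q_i(t)\le VU_i'(0)+R_{\max}$, and achieves

$$\liminf_{T\to\infty}\sum_iU_i\Big(\frac1T\sum_{t<T}\mathsf E[A_i(t)]\Big)\ \ge\ \sup_{\boldsymbol x\in\Lambda}\sum_iU_i(\alpha x_i)-\frac{B_1}{V}\ \ge\ \alpha U^*-\frac{B_1}V .$$

The constant $B_1$ depends on the network but not on $V$. Furthermore, $\alpha\Lambda\subseteq\Lambda_M$.

*Proof:* The proof is given in Appendix C. ∎

## VI. Linear, Ring and Planar Networks

We now evaluate the formula. For $k\ge2$, the *ring* $\mathsf R_{k,L}$ consists of $kL$ links on a cycle, two of which conflict if their cyclic distance is less than $L$. Placing $(u,\ell)$ at position $uL+\ell$ modulo $kL$ identifies $\mathsf R_{k,L}$ with the staircase of the directed $k$-cycle.

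**Theorem 5.** A hereditary growth-bounded class $\mathcal G$ has $\alpha^*(\mathcal G)=1$ if and only if for every $k\ge2$ there is an $L$ with $\mathsf R_{k,L}\notin\mathcal G$.

*Proof:* If the directed $k$-cycle is persistent, uniform weights in (3) give $\rho(\mathcal G)\le1-1/k$. Conversely, if $\rho(\mathcal G)<1$, some persistent digraph has a directed cycle. A shortest directed cycle is an induced subdigraph, and it is persistent because $\mathcal G$ is hereditary. Theorem 1 completes the proof. ∎

Since $\mathsf R_{k,2}$ is a chordless cycle of length $2k$, every hereditary growth-bounded class of chordal graphs has coefficient $1$. This includes links on a line with a common interference range. It also includes the complete graphs of [1], with non-identical fading and with $M$ independent of $N$.

**Theorem 6.** For the class of unit disk graphs, $\alpha^*=1/2$. For each $\alpha\in(1/2,1]$, there are unit disk networks with $N\to\infty$ on which $\alpha\Lambda\subseteq\Lambda_M$ requires $M=\Omega(\sqrt N)$.

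*Proof:* The proof is given in Appendix D. ∎

The converse uses links on a circle whose diameter is slightly larger than the interference range. For achievability, two nearly coincident columns of a planar staircase assign a direction of motion to every row. These directions must make a full turn along any directed cycle. The rows that move right therefore form an acyclic set, and so do the rows that move left.

## VII. Conclusion

We determined the contraction coefficient of constant-overhead scheduling under independent fading for every hereditary growth-bounded class of conflict graphs. The coefficient separates constant from polynomial overhead, and it equals $1/2$ for unit disk graphs.

The result is a worst-case limit. The planar converse uses carefully placed links, and it does not cover receivers that measure how many neighbors signal. The number of mini-slots in Algorithm 1 comes from Ramsey's theorem and an iterated choice of scales, and it is far too large for practice. We also make no claim about the cost of computing the selection probabilities. It remains open whether the fraction $1/2-\epsilon$ can be reached in the plane with $M$ polynomial in $1/\epsilon$.

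## Appendix A. Proof of Theorem 2

Let each link of $D[L]$ be ON, with rate $1$, with probability $p=(\ln(1/\epsilon)/L)^{1/k}\le1/2$. Otherwise its rate is $0$. Some column is entirely ON with probability at least $1-\exp(-Lp^k)=1-\epsilon$. Serving a uniformly chosen such column shows that $\Lambda$ contains the vector with all entries equal to $(1-\epsilon)/L$.

We claim that in every slot, for every $M$-mini-slot scheduler,

$$\Pr(\text{two scheduled ON links share a column})\le8k^2(M+1)p. \tag{5}$$

Condition on all side information and all coins. The current states keep their law, and each link's actions become a function of its state and of what it has heard. Append a mini-slot in which exactly the scheduled ON links send.

We simulate the $M+1$ mini-slots by an observer who reveals states one at a time. At the start of a mini-slot she knows what every link has heard, so she knows what it would do in each of its two states. She scans each row once from the left and once from the right. A scan stops when it has met two senders or exhausted the row. At each link visited, she reveals the state unless it is already known or the link is silent in both states.

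By (2), the neighbors of a link within one row form a prefix, a suffix, or a disjoint union of the two, possibly empty. The two leftmost and two rightmost senders of every row therefore determine whether the link has no sending neighbor, exactly one, or several. If there is exactly one, its state has been revealed, so its packet is known. Hence the observer again knows what every link has heard.

Each revealed state is ON with probability $p$, conditionally on all earlier ones. In one scan, a link revealed to be ON is either one of at most two senders, or a link that sends only when OFF. The observer knows that a link is of the latter kind before revealing it, and at most two such links can turn out OFF in the scan. The expected number that turn out ON is therefore at most $2p/(1-p)\le2$. There are $2k(M+1)$ scans, so the expected total number of links revealed to be ON is at most $8k(M+1)$.

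Call a revelation *risky* if its column already contains a link revealed to be ON. The number of risky revelations is at most $k$ times the number of links revealed to be ON. The probability that some risky revelation returns ON is thus at most $8k^2(M+1)p$. In the appended mini-slot each row has at most one sender, so every scheduled ON link is revealed by the end. This proves (5).

If the scheduled ON links lie in distinct columns, every arc between their rows leads to a strictly later column. Their rows then form an acyclic set. Let $c$ attain the minimum in (3). By (5), every $\boldsymbol x\in\Lambda_M$ satisfies

$$\sum_{u,\ell}c_u\,x_{(u,\ell)}\le\rho(D)+8k^2(M+1)p .$$

If $\alpha\Lambda\subseteq\Lambda_M$, the left side can equal $\alpha(1-\epsilon)\ge\rho(D)+\epsilon$. Hence $M+1\ge\epsilon/(8k^2p)$. ∎

## Appendix B. Clusters and Candidates

### A. Proof of Lemma 1

Let $O$ be a maximum-weight independent set, with ties broken by a fixed rule, and put $w_i=\mathsf E[W_i\mathbf 1\{i\in O\}]$. Then $\sum_iw_i=\mathsf E[\mathrm{OPT}(W)]$, and $\mathsf E[\mathrm{OPT}_S(W)]\ge w(S)$ for every $S$. Choose $r_0\ge1$ with $(1+\epsilon)^{r_0}>f(r_0+1)$.

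Let $\mathsf N_r(v)$ be the ball of $r$ hops around $v$, and choose $v$ to maximize $w(\mathsf N_1(v))$. A maximal independent subset of $\mathsf N_r(v)$ has at most $f(r)$ vertices, and their one-hop balls cover $\mathsf N_r(v)$. Hence $w(\mathsf N_r(v))\le f(r)\,w(\mathsf N_1(v))$. By the choice of $r_0$, some $r\in[r_0]$ has

$$w(\mathsf N_{r+1}(v))\le(1+\epsilon)\,w(\mathsf N_r(v)).$$

Make $\mathsf N_r(v)$ a cluster, delete $\mathsf N_{r+1}(v)$, and repeat in the remaining induced graph, which is in $\mathcal G$. The clusters are mutually non-adjacent and carry at least a fraction $1/(1+\epsilon)$ of $w$. Take $K=\max_{r\in[r_0]}\lceil f(r)\rceil$. ∎

### B. Two Auxiliary Lemmas

**Lemma 3.** For every $K$ there is an integer $n=n(\mathcal G,K)$ with the following property. Let $G\in\mathcal G$ have independence number at most $K$. Let $(a_{r\ell})$ be a $k\times n$ array of vertices in which each column consists of distinct, pairwise non-adjacent vertices, and let $c_1,\dots,c_k\ge0$. Then there are distinct columns $\ell_1,\dots,\ell_k$ and a set $J\subseteq[k]$ with $c(J)\ge\rho\,c([k])$ such that the vertices $a_{r\ell_r}$, $r\in J$, are distinct and pairwise non-adjacent.

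*Proof:* Note that $k\le K$. There are finitely many digraphs on at most $K$ vertices, and $D[L]$ is an induced subgraph of $D[L+1]$. We can therefore choose $L\ge K+2$ such that each of these digraphs with $D[L]\in\mathcal G$ is persistent.

Color a pair of columns $\ell>m$ by recording, for all $r,s$, whether $a_{r\ell}$ and $a_{sm}$ are equal, adjacent, or neither. There are at most $3^{K^2}$ colors. For $n$ large, Ramsey's theorem gives $L$ columns all of whose pairs have the same color. Keep these columns and number them $1,\dots,L$ in order.

Suppose $a_{r\ell}=a_{sm}$ for some $\ell>m$. Then $a_{r2}=a_{s1}=a_{r3}=a_{s2}$, so $r=s$ and row $r$ is constant. The vertex of a constant row lies in every column. It is therefore distinct from, and non-adjacent to, all entries of the other rows.

The entries of the non-constant rows are all distinct. Each such row is a clique or an independent set, and the second case is excluded by $L>K$. If there are non-constant rows, define a digraph $D$ on them by putting $r\to s$ when $r\ne s$ and $a_{r2}\sim a_{s1}$. These rows induce $D[L]$, so $D$ is persistent. By (3), it has an acyclic set carrying at least a fraction $\rho$ of its weight.

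Give the rows of this set distinct columns that increase along arcs. By (2), the chosen entries are pairwise non-adjacent. Let $J$ consist of these rows and the constant rows. Give all rows that have no column yet distinct unused columns. ∎

The next inequality is the convexity estimate behind Erdős's theorem on complete multipartite hypergraphs [21].

**Lemma 4.** Let $e_{r\ell}$, for $r\in[h]$ and $\ell\in[n]$, be i.i.d. with values in a finite set, and let $\varphi\ge0$. Then

$$\mathsf E\prod_{(\ell_1,\dots,\ell_h)\in[n]^h}\varphi(e_{1\ell_1},\dots,e_{h\ell_h})\ \ge\ \big(\mathsf E\,\varphi(e_{11},\dots,e_{h1})\big)^{n^h}.$$

*Proof:* For $h=1$ there is equality. For $h>1$, let $\Phi$ be the product of the factors with $\ell_h=1$. Given the first $h-1$ rows, the $n$ products with a fixed value of $\ell_h$ are i.i.d. By Jensen's inequality, the left side is at least $(\mathsf E\Phi)^n$. Conditioning on $e_{h1}$, applying the induction hypothesis, and using Jensen's inequality again gives $\mathsf E\Phi\ge(\mathsf E\varphi)^{n^{h-1}}$. ∎

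### C. Proof of Lemma 2

An *item* is a pair $e=(i,y)$ with $y\in[q]$ and $p_e=\Pr(Y_i=y)>0$. It is *realized* if $Y_i=y$. For a set or multiset $S$ of items, let $\mathrm{val}(S)$ be the largest total level of a subset whose links are distinct and pairwise non-adjacent.

Let $O$ be an optimal such subset of the realized items, with ties broken by a fixed rule. Thus $\mathrm{val}(O)=\mathrm{OPT}(Y)$. Put $z_e=\Pr(e\in O)$, so that $z_e\le p_e$ and $\sum_ez_e\le K$. For a tuple $A$ of items, write $z^A$ for the product of $z_e$ over its entries.

**Step 1: The selection rule.** Take $n$ from Lemma 3, and put $\theta=\eta/4$ and $\zeta=\theta/\big((K+1)(q+1)^K\big)$. For $\kappa\in(0,1]$ define

$$\delta(\kappa)=\frac{\big(\zeta(\kappa/K)^K\big)^{n^K}}{2(3nK^2)^K},\qquad b(\kappa)=\Big\lceil\frac{\ln(1/\theta)}{\delta(\kappa)}\Big\rceil,\qquad \sigma(\kappa)=\frac{\theta\kappa}{2K\,b(\kappa)^2}. \tag{6}$$

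Let $\kappa_0=1$ and $\kappa_{j+1}=\sigma(\kappa_j)<\kappa_j$. The bands $\{e:\kappa_{j+1}\le z_e/p_e<\kappa_j\}$ are disjoint. Hence for some $j<\lceil K/\theta\rceil$ the sum of $z_e$ over band $j$ is at most $\theta$. Fix this $j$, put $\kappa=\kappa_j$, and write $\delta,b,\sigma$ for the values in (6).

Call $e$ *heavy* if $z_e\ge\kappa p_e$ and *light* if $z_e<\sigma p_e$. With probability at least $1-\theta$, every item of $O$ is heavy or light.

A realized heavy item is always selected. A realized light item is selected with probability $bz_e/p_e\le b\sigma\le1$. No other item is selected. The candidates are the links of the selected items, so

$$\mathsf E|X|\le K/\kappa+bK.$$

Let $B$ be the maximum of this bound over $j<\lceil K/\theta\rceil$. It depends only on $\mathcal G,K,q,\eta$.

**Step 2: Independent light items can replace those of the optimum.** Let $\Pi$ be a random multiset, independent of everything else, that contains each light item $e$ an independent Poisson number of times with mean $z_e$.

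When all items of $O$ are heavy or light, list them by a fixed rule as $(e_1,\dots,e_k)$ with the $h$ heavy ones first. The *type* of $O$ consists of $h$ and the sequence of levels $(y_1,\dots,y_k)$. There are at most $(K+1)(q+1)^K$ types.

Fix a type and put $c=\sum_ry_r$. Call an $h$-tuple $A$ of heavy items *bad* if

$$\Pr\big(\mathrm{val}(A\cup\Pi)\ge\rho c\big)<\delta .$$

We claim that

$$\Pr\big(O\text{ has this type and }(e_1,\dots,e_h)\text{ is bad}\big)<\zeta. \tag{7}$$

Suppose not. Let $\mu$ be the law of $(e_1,\dots,e_k)$ restricted to the event in (7), without normalization. Its total mass lies in $[\zeta,1]$, and each of its one-coordinate marginals is at most $z$. Consider $k\times n$ arrays $(e_{r\ell})$ under the product measure $\mu^n$ on their columns. Let $\mathcal E$ be the set of arrays in which $(e_{1\ell_1},\dots,e_{h\ell_h})$ is bad for every $(\ell_1,\dots,\ell_h)\in[n]^h$. We estimate $\mu^n(\mathcal E)$ in two ways.

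*Lower bound.* Put $F=(K/\kappa)^K\ge1$, and suppose first that $h\ge1$. Let $\pi(e)=z_e/K$ on the heavy items, and add a dummy item to make $\pi$ a probability measure. Let $\varphi$ be the density, with respect to $\pi^h$, of the marginal of $\mu$ on the first $h$ coordinates.

A tuple $A$ in the support of this marginal uses distinct links. By independence, its mass is at most $\prod_{e\in A}p_e\le\kappa^{-h}z^A$. Hence $\varphi\le F$. Also, $\varphi$ vanishes outside the bad tuples, and $\int\varphi\,d\pi^h\ge\zeta$. Therefore

$$\mu^n(\mathcal E)=\int\mathbf 1_{\mathcal E}\prod_{\ell\in[n]}\varphi(e_{1\ell},\dots,e_{h\ell})\,d\pi^{hn}\ \ge\int\prod_{(\ell_1,\dots,\ell_h)\in[n]^h}\frac{\varphi(e_{1\ell_1},\dots,e_{h\ell_h})}{F}\,d\pi^{hn}\ \ge\ \Big(\frac\zeta F\Big)^{n^h},$$

where the last step is Lemma 4. If $h=0$, the empty tuple is bad and $\mu^n(\mathcal E)\ge\zeta^n$. In both cases,

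$$\mu^n(\mathcal E)\ge(\zeta/F)^{n^K}=2(3nK^2)^K\delta. \tag{8}$$

*Upper bound.* Take an array in $\mathcal E$ of positive measure, and apply Lemma 3 to its links with weights $y_r$. We obtain distinct columns $\ell_1,\dots,\ell_k$ such that the tuples $A=(e_{r\ell_r})_{r\le h}$ and $C=(e_{r\ell_r})_{r>h}$ satisfy $\mathrm{val}(A\cup C)\ge\rho c$. The tuple $A$ is bad, by the definition of $\mathcal E$.

There are at most $n^K$ choices of these columns. For each choice the $k$ entries come from different factors of $\mu^n$, so

$$\mu^n(\mathcal E)\le n^K\sum_{A\text{ bad}}z^A\sum_Cz^C\,\mathbf 1\{\mathrm{val}(A\cup C)\ge\rho c\},$$

where $C$ ranges over the $(k-h)$-tuples of light items. Let $\lambda\le K$ be the expected size of $\Pi$. The inner sum equals

$$(k-h)!\,\exp(\lambda)\,\Pr\big(|\Pi|=k-h,\ \mathrm{val}(A\cup\Pi)\ge\rho c\big),$$

which is at most $(3K)^K\delta$ because $A$ is bad. Since $\sum_Az^A\le K^K$, we get $\mu^n(\mathcal E)\le(3nK^2)^K\delta$. This contradicts (8) and proves (7).

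Let $H$ be the set of realized heavy items. For each value of $H$, let $m(H)$ be the largest integer $m$ such that $\mathrm{val}(H\cup\Pi)\ge m$ has probability at least $\delta$ over $\Pi$. The heavy part of $O$ is contained in $H$. Summing (7) over the types and adding the exceptional event of Step 1 gives

$$\Pr\big(m(H)\ge\rho\,\mathrm{OPT}(Y)\big)\ge1-2\theta. \tag{9}$$

**Step 3: The candidates supply the replacement.** Condition on $H$, and let $\Pi_b$ be the multiset union of $b$ independent copies of $\Pi$. Then $\mathrm{val}(H\cup\Pi_b)\ge m(H)$ with probability at least $1-(1-\delta)^b\ge1-\theta$.

Given $H$, the links that do not occur in $H$ remain independent. A light item $e$ of such a link is realized and selected with conditional probability at least $bz_e$. The probability that $e$ is the only point of $\Pi_b$ on its link is at most $bz_e$. We can therefore couple the two experiments, independently for each such link, so that whenever $\Pi_b$ has exactly one point on the link, that point is a selected item.

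Under this coupling, all of $\Pi_b$ is selected unless some link carries two of its points or a link of $H$ carries one. Let $\lambda_i$ be the sum of $z_e$ over the light items of link $i$. Then $\lambda_i\le\sigma$ and $\sum_i\lambda_i\le K$. Also $\mathsf E|H|\le K/\kappa$. After averaging over $H$, the exceptional probability is at most

$$\sum_i(b\lambda_i)^2+b\sigma\,\mathsf E|H|\le b^2\sigma K+\frac{b\sigma K}\kappa\le\theta,$$

by (6). All of $H$ is selected, so $\Pr(\mathrm{OPT}_X(Y)\ge m(H))\ge1-2\theta$. Together with (9) and $4\theta=\eta$, this proves the lemma. ∎

## Appendix C. Performance of the Distributed Algorithm

### A. Proof of Theorem 3

The number of mini-slots and the positivity of the scheduled weights follow from the construction. Consider one cluster, with $\mathrm{OPT}$ restricted to it and normalized by $\mathsf E[\mathrm{OPT}(W)]=1$. Put

$$\Gamma=\sum_i\mathsf E[W_i\mathbf 1\{W_i>1/\epsilon\}],\qquad \Psi=\frac\epsilon K\,\mathrm{OPT}(Y).$$

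Then $\Psi\le K/\epsilon$ and $\mathsf E\Psi\le1$. Rounding loses at most $\epsilon/K$ on each of at most $K$ links, so

$$\Gamma+\mathsf E\Psi\ge1-\epsilon. \tag{10}$$

By Markov's inequality, a giant exists with probability at most $\epsilon$. Independence then gives $\sum_i\Pr(W_i>1/\epsilon)\le-\ln(1-\epsilon)\le2\epsilon$.

If there is exactly one giant, its neighbors withdraw in Step 1 and it is scheduled. By independence, these outcomes contribute at least $(1-\epsilon)\Gamma$ to the expected scheduled weight.

For the other outcomes, draw the candidate set $X$ and the labels in advance, ignoring withdrawals. Suppose that there is no giant, that the labels are distinct, and that the event of Lemma 2 holds. Each component of $G[X]$ has diameter less than $2K$, since a shortest path with $2K$ edges would contain $K+1$ independent vertices. After Step 3, every candidate therefore holds exactly the description of its own component. The tentative winners form an optimal independent subset of $X$, and the scheduled weight is at least $\rho\Psi$.

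It remains to bound the contribution to $\mathsf E\Psi$ of the outcomes in which one of these three conditions fails. Given that $i$ is a giant, $Y_i=0$ and the other levels keep their law. Since $\Psi$ is monotone in the levels,

$$\mathsf E[\Psi\,\mathbf 1\{\text{a giant exists}\}]\le\sum_i\Pr(W_i>1/\epsilon)\,\mathsf E\Psi\le2\epsilon .$$

The expected number of pairs of candidates is at most $B^2$, so two labels coincide with probability at most $B^2/n_0\le\eta$. The event of Lemma 2 fails with probability at most $\eta$. These two failures contribute at most $2\eta K/\epsilon=2\epsilon$.

Using (10) and $\rho\le1$, the expected scheduled weight in the cluster is at least

$$(1-\epsilon)\Gamma+\rho\,\mathsf E\Psi-4\epsilon\ \ge\ \rho(1-\epsilon)^2-4\epsilon\ \ge\ \rho-6\epsilon .$$

Summing over the clusters and applying Lemma 1 gives the factor $(\rho-6\epsilon)/(1+\epsilon)\ge\rho-7\epsilon$. ∎

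### B. Proof of Theorem 4

Let $\mathsf E_t$ denote expectation given the past at the start of slot $t$, and fix $\boldsymbol x\in\Lambda$. Given the past, the weights $W_i(t)$ are independent, and their laws are known throughout each component. Theorem 3, followed by comparison with the rule that supports $\boldsymbol x$, gives

$$\mathsf E_t\sum_i(\hat Q_iR_i-\hat Zg_i)\mathcal I_i\ \ge\ \alpha\,\mathsf E_t[\mathrm{OPT}(W)]\ \ge\ \alpha\Big(\sum_i\hat Q_ix_i-\hat Z\gamma\Big). \tag{11}$$

In one slot, $Q_i$ changes by at most $R_{\max}$ and $Z$ by at most $N\nu+\gamma$. The values $\hat Q_i$ and $\hat Z$ are at most $2T_0$ slots old, so they differ from $Q_i(t)$ and $Z(t)$ by a constant independent of $V$.

Let $\mathcal L(t)=\frac12\big(Z(t)^2+\sum_iQ_i(t)^2\big)$ and $\Delta(t)=\mathsf E_t[\mathcal L(t+1)-\mathcal L(t)]$. Squaring (4) gives

$$\Delta(t)\le B_0+\sum_iQ_i(t)A_i(t)-\gamma Z(t)-\mathsf E_t\sum_i\big(Q_i(t)R_i-Z(t)g_i\big)\mathcal I_i$$

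for a constant $B_0$. Insert (11), absorb the bounded differences into the constant, and drop the term $-(1-\alpha)\gamma Z(t)\le0$. This yields

$$\Delta(t)\le B_1+\sum_iQ_i(t)\big(A_i(t)-\alpha x_i\big), \tag{12}$$

where $B_1$ is independent of $V$ and $\boldsymbol x$.

Since $\alpha x_i\in[0,R_{\max}]$, the flow controller ensures that $Q_i(A_i-\alpha x_i)\le V\big(U_i(A_i)-U_i(\alpha x_i)\big)$. Substituting in (12) and summing over $t<T$, we obtain

$$0\le\mathsf E\mathcal L(T)\le B_1T+V\sum_{t<T}\sum_i\big(\mathsf E[U_i(A_i(t))]-U_i(\alpha x_i)\big).$$

Jensen's inequality gives the first utility bound. The second follows from $U_i(\alpha x_i)\ge\alpha U_i(x_i)$.

The same display shows that $\mathsf E\mathcal L(T)=O(T)$, so $\mathsf EZ(T)=O(\sqrt T)$. By (4), $Z(T)\ge\sum_{t<T}\big(\sum_ig_i(t)\mathcal I_i(t)-\gamma\big)$, which proves the average constraint in (1). The instantaneous constraint holds because only links of positive weight are scheduled. The backlog bound holds because $A_i(t)=0$ whenever $Q_i(t)>VU_i'(0)$.

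Finally, replace the flow controller by $A_i(t)=\alpha x_i$. Then (12) gives $\Delta(t)\le B_1$, so $\mathsf EZ(T)$ and every $\mathsf EQ_i(T)$ are $O(\sqrt T)$. The constraints (1) hold as before. Since $Q_i(T)\ge\sum_{t<T}\big(\alpha x_i-R_i(t)\mathcal I_i(t)\big)$, link $i$ receives long-run service at least $\alpha x_i$. Hence $\alpha\boldsymbol x\in\Lambda_M$. ∎

## Appendix D. Proof of Theorem 6

For $L\ge2$, place $2L$ equally spaced points on a circle of diameter $d$, where $1<d\le1/\cos(\pi/(2L))$. Antipodal points are at distance $d>1$, and all other pairs are at distance at most $d\cos(\pi/(2L))\le1$. Thus $\mathsf R_{2,L}$ is a unit disk graph, and the directed $2$-cycle is persistent. Its value of $\rho$ is $1/2$. Theorem 2 with $k=2$ gives the bound $\Omega(\sqrt N)$.

By Theorem 1, it remains to show that the vertices of every persistent digraph $D$ can be split into two acyclic sets, because this implies $\rho(D)\ge1/2$. Treating weak components separately, we may assume that $D$ is weakly connected and has $k\ge2$ vertices.

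**Step 1: A limiting configuration.** For $L\ge2$, the graph $D[L]$ is connected and is covered by $k$ cliques. After a translation, any unit disk representation of it lies in the disk of radius $2k$ about the origin. Its columns are then $L$ points in a fixed bounded subset of $\mathbb R^{2k}$, so the distance between the two closest columns tends to zero as $L\to\infty$.

Let $a_u$ and $a'_u$ be the points of row $u$ in the earlier and the later of these two columns, and put $d_u=a'_u-a_u$. For $u\ne v$ we have $|a_u-a_v|>1$ and $|a'_u-a'_v|>1$. For an arc $u\to v$, the vector $w=a_v-a'_u$ satisfies

$$|w|\le1,\qquad |w+d_u|>1,\qquad |w+d_v|>1. \tag{13}$$

Every vertex lies on an arc, so every $d_u$ is nonzero. Pass to a subsequence along which $a_u\to o_u$ and $d_u/|d_u|\to\xi_u$ for all $u$. Then $|o_u-o_v|\ge1$ whenever $u\ne v$.

By (13), $2w\cdot d_u+|d_u|^2>0$, and likewise for $d_v$. Dividing by $|d_u|$ or $|d_v|$ and taking limits shows that every arc $u\to v$ satisfies

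$$|o_v-o_u|=1,\qquad \xi_u\cdot(o_v-o_u)\ge0,\qquad \xi_v\cdot(o_v-o_u)\ge0. \tag{14}$$

Rotate the plane so that no $\xi_u$ is vertical, and split the vertices by the sign of the horizontal component of $\xi_u$. We show that the positive class is acyclic. The negative class is then handled by a rotation through $\pi$.

**Step 2: Cycles of length two.** Suppose $u\to v$ and $v\to u$. Then $|a'_u-a_v|\le1$ and $|a_u-a'_v|\le1$, so

$$-2\,d_u\cdot d_v=|a_u-a_v|^2+|a'_u-a'_v|^2-|a'_u-a_v|^2-|a_u-a'_v|^2>0 .$$

Hence $\xi_u\cdot\xi_v\le0$. By (14) for the two arcs, both unit vectors are orthogonal to $o_v-o_u$. Therefore $\xi_v=-\xi_u$, and $u$ and $v$ lie in different classes.

**Step 3: Longer cycles.** Suppose that $u_1\to\dots\to u_j\to u_1$ is a directed cycle in the positive class, with $j\ge3$ and indices taken modulo $j$. The points $o_{u_1},\dots,o_{u_j}$ form a closed polygon with unit sides.

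This polygon is simple. Consecutive sides have equal length and distinct outer endpoints, so they meet only at their common vertex. Suppose two sides without a common endpoint met. The meeting point would be within $1/2$ of an endpoint of each side. These two endpoints are at distance at least $1$, so the meeting point would be the midpoint of both sides and the sides would be collinear. The sides would then coincide, which is impossible. Consequently, the signed exterior angles of the polygon sum to $\pm2\pi$.

Let $\vartheta_r\in(-\pi/2,\pi/2)$ be the argument of $\xi_{u_r}$. By (14), the side from $o_{u_r}$ to $o_{u_{r+1}}$ has an argument within $\pi/2$ of $\vartheta_r$, and an argument within $\pi/2$ of $\vartheta_{r+1}$. Both lie in $(-\pi,\pi)$, so they are the same number $\phi_r$.

The numbers $\phi_{r-1}$ and $\phi_r$ are both within $\pi/2$ of $\vartheta_r$, so $|\phi_r-\phi_{r-1}|\le\pi$. Equality is impossible because consecutive sides do not overlap. The signed exterior angle at $o_{u_r}$ is therefore exactly $\phi_r-\phi_{r-1}$. These differences sum to zero, a contradiction.

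Both classes are acyclic. Hence $\rho(\mathcal G)=1/2$ for the class of unit disk graphs, and Theorem 1 completes the proof. ∎
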